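# A Short Convergence Proof for TREGO

Claude

*Autonomous unpublished manuscript*

**Abstract.** TREGO is a Bayesian optimization method that takes a trust-region step whenever its global step fails to give sufficient decrease. Its convergence theorem, due to Diouane, Picheny, Le Riche and Scotto Di Perrotolo, asserts that the Clarke–Jahn derivative is nonnegative along hypertangent refining directions. In this note, the analysis is reduced to two inequalities, one for the step size and one for a difference quotient. No Lyapunov function, growth condition on the forcing function, or result from nonsmooth calculus is needed. The theorem is proved in full for refining subsequences in the usual sense, that is, along unsuccessful iterations. Its printed wording also admits successful iterations. We show that it is false in that generality, and our proof gives a sharp correction term.

## 1 Introduction

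Bayesian optimization uses a Gaussian process (GP) to decide where an expensive function should be evaluated next. It applies to problems

$$\min_{x\in\Omega} f(x),$$

where $\Omega\subseteq\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R$ is observed without noise. The standard method is Efficient Global Optimization (EGO) [10], whose known guarantees [5, 12] require the model to suit the objective. Direct-search methods [1, 11] give weaker, directional guarantees, but need no model. TREGO [7] adds their sufficient decrease test to EGO. Its main result [7, Theorem 4.3] is the following, with terminology recalled in Section 4.

> **(T)** Suppose that $f$ is bounded below. If $x^*\in\Omega$ is a refined point of the local phase, $f$ is Lipschitz near $x^*$, and $d$ is an associated refining direction that is hypertangent to $\Omega$ at $x^*$, then $f^\circ(x^*;d)\ge 0$.

The proof in [7] imposes a growth condition on the forcing function, builds a Lyapunov function, and derives a summability bound. It then selects a subsequence by contradiction and invokes the continuity of $f^\circ(x^*;\cdot)$ from [1]. In this note, these steps are replaced by inequalities (3) and (4) below.

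The meaning of (T) needs some care. In direct search, a refining subsequence consists of *unsuccessful* iterations [1, 2, 8], and Section 3.2 of [7] describes the analysis in this way. The formal definitions of [7], however, omit the requirement. We therefore treat arbitrary subsequences and prove a lower bound on $f^\circ(x^*;d)$ that holds for all of them. It yields (T) under the usual definition, and also for every subsequence that the proof in [7] can select. For continuously differentiable $f$, it yields every instance in which the conclusion of (T) is true. The unrestricted wording cannot be proved, since it has a one-dimensional counterexample.

Sections 2 and 3 recall EGO and TREGO and discuss earlier proofs. Section 4 contains the entire convergence proof. Section 5, which that proof does not use, examines the unrestricted wording, and Section 6 concludes. Norms are Euclidean. Statement and equation numbers from [7] refer to its arXiv version of April 2022.

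## 2 The EGO Framework

Let $\mathcal D_t=\{z_1,\dots,z_t\}$ be the points evaluated so far, called the design of experiments (DoE), and let $f_t=\min_{i\le t}f(z_i)$. Conditioning a GP with mean $m$ and covariance $c$ on these observations gives a posterior mean $m_t$ and a posterior standard deviation $s_t$. EGO takes for $z_{t+1}$ a maximizer of an acquisition function, by default the expected improvement

$$\operatorname{EI}_t(x)=\mathbb E\big[(f_t-m_t(x)+s_t(x)Z)_+\big],\qquad Z\sim\mathcal N(0,1).$$

The model is used only in Section 5. The analysis of Section 4 holds however the trial points are chosen.

## 3 The Trust-Region Framework

### 3.1 The TREGO algorithm

Fix $0<\beta<1<\gamma$ and $0<d_{\min}<d_{\max}$. Fix also a forcing function, that is, a nondecreasing $\rho:(0,\infty)\to(0,\infty)$ with $\rho(\sigma)/\sigma\to0$ as $\sigma\downarrow0$. Iteration $k$ starts from an incumbent $x_k^*\in\Omega$ and a step size $\sigma_k>0$. A candidate $y$ is accepted when

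$$f(y)\le f(x_k^*)-\rho(\sigma_k).\tag{1}$$

1. **Global phase.** Take $G\ge0$ acquisition steps over $\Omega$, and test a candidate $x_{k+1}^{\rm global}$.
2. **Local phase.** If that candidate is rejected, take $L\ge1$ acquisition steps over
$$\Omega_k=\{x\in\Omega:\ d_{\min}\sigma_k\le\|x-x_k^*\|\le d_{\max}\sigma_k\},$$
and test a candidate $x_{k+1}^{\rm local}$.
3. **Update.** If a candidate is accepted, it becomes $x_{k+1}^*$, the iteration is *successful*, and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise $x_{k+1}^*=x_k^*$ and $\sigma_{k+1}=\beta\sigma_k$.

In Section 3.1 of [7] the candidate is the new trial point, while in [7, Algorithm 1] it is the best point of the DoE. Both conventions are covered here. All runs are assumed to be infinite.

Whenever the local phase is entered,

$$f(x_{k+1}^{\rm local})\ge f(x_{k+1}^*)-\rho(\sigma_k).\tag{2}$$

Indeed, either $x_{k+1}^*=x_{k+1}^{\rm local}$, or (1) fails and $x_{k+1}^*=x_k^*$.

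### 3.2 Related work

**Step sizes.** The Lyapunov argument of [7] is adapted from stochastic direct search [3]. For deterministic direct search with sufficient decrease, the limit $\sigma_k\to0$ is known without a growth condition on $\rho$ [8, 9]. The underlying observation is that only finitely many successes can have a large step size. A recent proof of this type, for a different acceptance rule, is [2, Lemma 4.1 and Theorem 4.2]. It shows by contradiction that the step size becomes small, and then that it stays small. Recursion (3) does both at once.

**Refining directions.** The sign condition goes back to Audet and Dennis [1], and was extended to sufficient decrease in [6, 13]. The use of a Lipschitz constant to replace a trial direction by its limit comes from these works. On unsuccessful iterations, inequality (4) is their comparison written without normalizing the directions, and no new idea is claimed for that step. Combining it with (2) is what lets the same line handle successful iterations.

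**Counterexamples and consistency.** Audet, Bouchet and Bourdin [4] use a periodic pattern of successes and failures to refute a different statement, about discontinuous objectives. Yarotsky [14] shows that expected improvement can miss the minimum. Section 5.1 is in the spirit of both. Section 5.2 adapts to TREGO the known consistency of expected improvement [5, 12].

## 4 Convergence Analysis

We begin with the step size.

**Lemma 4.1.** *If $f$ is bounded below on $\Omega$, then $\sigma_k\to0$ and infinitely many iterations are unsuccessful.*

**Proof.** Let $\varepsilon>0$. The values $f(x_k^*)$ are nonincreasing and bounded below, so $f(x_k^*)-f(x_{k+1}^*)<\rho(\varepsilon)$ from some index $k_0$ on. By (1), a success at $k\ge k_0$ requires $\sigma_k<\varepsilon$. Hence

$$\sigma_{k+1}\le\max\{\beta\sigma_k,\ \gamma\varepsilon\}\qquad(k\ge k_0).\tag{3}$$

Iterating gives $\sigma_k\le\max\{\beta^{k-k_0}\sigma_{k_0},\gamma\varepsilon\}$. As $\varepsilon$ is arbitrary, $\sigma_k\to0$. Since successes increase $\sigma_k$, there are infinitely many failures. ∎

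The next definition has the generality of [7], so it allows successful iterations. For an iteration that enters the local phase, put $d_k=(x_{k+1}^{\rm local}-x_k^*)/\sigma_k$.

**Definition 4.1.** Let $\mathcal L$ be an infinite set of iterations that enter the local phase. If $x_k^*\to x^*$, $\sigma_k\to0$ and $d_k\to d$ along $\mathcal L$, then $x^*$ is a *refined point* and $d$ is a *refining direction* along $\mathcal L$.

Lemma 4.1 provides such limits whenever the iterates stay in a compact subset of $\Omega$: take a convergent subsequence of $(x_k^*,d_k)$ over the unsuccessful iterations. Here $d_k$ is bounded because $x_{k+1}^{\rm local}\in\Omega_k$. (Under the second convention the candidate may lie outside $\Omega_k$. One can then define $d_k$ from any local trial point. Such a point is no better than the candidate, so (2) and Theorem 4.1 below hold for it as well.)

**Definition 4.2** ([1]). A vector $d$ is *hypertangent* to $\Omega$ at $x^*\in\Omega$, written $d\in T_\Omega^H(x^*)$, if there is $\epsilon>0$ such that $x+tw\in\Omega$ whenever $x\in\Omega$, $\|x-x^*\|<\epsilon$, $\|w-d\|<\epsilon$ and $0<t<\epsilon$. The *Clarke–Jahn derivative* in such a direction is

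$$f^\circ(x^*;d)=\limsup_{\substack{x\to x^*,\ x\in\Omega\\ t\downarrow0,\ x+td\in\Omega}}\frac{f(x+td)-f(x)}{t}.$$

The main result is stated in terms of the decrease achieved per unit step size,

$$\delta_k=\frac{f(x_k^*)-f(x_{k+1}^*)}{\sigma_k}\ \ge 0,$$

which is zero at every unsuccessful iteration.

**Theorem 4.1.** *Let $x^*\in\Omega$ be a refined point and $d\in T_\Omega^H(x^*)$ a refining direction along $\mathcal L$. If $f$ is Lipschitz near $x^*$, then*

$$f^\circ(x^*;d)\ \ge\ -\liminf_{k\in\mathcal L}\delta_k .$$

*In particular, $f^\circ(x^*;d)\ge0$ if $\mathcal L$ contains infinitely many unsuccessful iterations.*

**Proof.** Let $\lambda$ be a Lipschitz constant of $f$ near $x^*$. For large $k\in\mathcal L$, the point $x_k^*+\sigma_kd$ lies in $\Omega$ by hypertangency. It is at distance $\sigma_k\|d_k-d\|$ from $x_{k+1}^{\rm local}$, and both points tend to $x^*$. Thus (2) gives, for large $k\in\mathcal L$,

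$$\frac{f(x_k^*+\sigma_kd)-f(x_k^*)}{\sigma_k}\ \ge\ -\delta_k-\frac{\rho(\sigma_k)}{\sigma_k}-\lambda\|d_k-d\|.\tag{4}$$

Along $\mathcal L$, the last two terms tend to zero, and the upper limit of the left side is at most $f^\circ(x^*;d)$ by definition. ∎

This completes the proof of (T) for refining subsequences in the usual sense. Three remarks describe what else the theorem covers. For the first two, set

$$q_k=\frac{f(x_k^*)-f(x_k^*+\sigma_kd_k)}{\sigma_k},$$

and note that $0\le\delta_k\le\max\{0,q_k\}$ for $k\in\mathcal L$, since $\delta_k$ is either $0$ or $q_k$.

**The subsequences of the original proof.** The argument in [7] works along a subsequence with $\lim q_k\le0$; see its equation (14). On any such subsequence $\delta_k\to0$, so Theorem 4.1 gives $f^\circ(x^*;d)\ge0$ whether or not the iterations succeed.

**Sharpness.** Suppose that $f$ is continuously differentiable near $x^*$. The mean value theorem gives $q_k\to-\nabla f(x^*)^\top d=-f^\circ(x^*;d)$ along $\mathcal L$. So $f^\circ(x^*;d)\ge0$ forces $\delta_k\to0$ along $\mathcal L$. For such $f$, the condition $\liminf_{k\in\mathcal L}\delta_k=0$ is therefore necessary as well as sufficient.

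**Tangent directions.** When $T_\Omega^H(x^*)\neq\emptyset$, the derivative is extended in [7] to the closure of this cone by taking limits in the direction. Theorem 4.1 also holds for refining directions $d$ in that closure. Indeed, writing (4) with a hypertangent $w$ in place of $d$ gives

$$f^\circ(x^*;w)\ge-\liminf_{k\in\mathcal L}\delta_k-\lambda\|d-w\|,$$

and it remains to let $w\to d$.

## 5 Subsequences of Successful Iterations

### 5.1 A counterexample to the unrestricted wording

The proof in [7] chooses its own subsequence, which need not have the limits $x^*$ and $d$ prescribed in the statement. The next result shows that this gap cannot be closed.

**Proposition 5.1.** *There is a run of TREGO that satisfies all hypotheses of (T), read with Definition 4.1, and has $f^\circ(x^*;d)=-1/2$. It uses expected improvement with a constant prior mean and a fixed continuous covariance, and every acquisition maximizer is unique.*

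**Proof.** Take $\Omega=[0,1]$, $f(x)=|x|$, and the initial DoE $\{z_1\}$ with $z_1=x_0^*=0.7$. Use the default parameters of [7]:

$$\beta=0.9,\quad\gamma=1/\beta,\quad\sigma_0=0.1,\quad\rho(\sigma)=\sigma^2,\quad d_{\min}=10^{-6},\quad d_{\max}=1,\quad G=L=1.$$

This $\rho$ satisfies the growth condition of [7]. We first prescribe the trial points, and then build a prior that selects them.

*The trial points.* When $3$ divides $k$, let the local trial point be $x_k^*-\sigma_k/2$. Let every other trial point, global or local, be a previously unused point of $[x_k^*+\sigma_k/2,\ x_k^*+\sigma_k]$.

By induction, $x_k^*$ is the smallest point evaluated before iteration $k$, $\sigma_k\le1/9$, and every global phase fails. Since $\sigma_k/2\ge\sigma_k^2$, the local phase succeeds exactly when $3$ divides $k$. This holds under either convention for the candidates. Each cycle of three iterations multiplies the step size by $\gamma\beta^2=0.9$, so

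$$\sigma_{3j}=0.1\,(0.9)^j,\qquad x_{3j}^*=0.2+0.5\,(0.9)^j .$$

All trial points lie in $(0.2,1)$, and the local ones lie in $\Omega_k$. Along $\mathcal L=\{0,3,6,\dots\}$ we obtain $x^*=0.2$ and $d=-1/2$. The point $x^*$ is interior, so $d$ is hypertangent, and $f^\circ(x^*;d)=-1/2$.

*The prior.* List the evaluated points in order as $z_1,z_2,\dots$. They are distinct, exceed $0.2$ and converge to $0.2$, so each is isolated from the others. Choose continuous functions $\psi_j:\Omega\to[0,1]$ with pairwise disjoint supports, such that $\psi_j$ equals $1$ at $z_j$ and nowhere else. Put

$$m\equiv0.2,\qquad c(x,x')=\sum_{j\ge1}j^{-2}\psi_j(x)\psi_j(x').$$

The series converges uniformly, so $c$ is a continuous covariance. The GP is $0.2+\sum_j\xi_j\psi_j/j$ with independent standard normal $\xi_j$, and an observation at $z_j$ reveals exactly $\xi_j$. Hence

$$m_t(x)=0.2+\sum_{j\le t}(z_j-0.2)\psi_j(x),\qquad s_t(x)^2=\sum_{j>t}j^{-2}\psi_j(x)^2 .$$

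Thus $z_{t+1}$ minimizes $m_t$ and is the only maximizer of $s_t$. Expected improvement is nonincreasing in the mean and strictly increasing in the standard deviation. So $z_{t+1}$ is its only maximizer over $\Omega$, and also over $\Omega_k$ when the step is local. ∎

In this example $\delta_k=1/2$ on $\mathcal L$, so Theorem 4.1 holds with equality. Moreover, the whole sequence of iterates converges to a nonstationary point. A sign condition along the directions of unsuccessful iterations therefore does not, by itself, imply stationarity.

### 5.2 A setting where the unrestricted wording holds

The prior above is badly suited to the objective. Under the usual compatibility assumption between the two, (T) holds exactly as printed. The bounds on expected improvement used below are variants of those of Bull [5].

**Proposition 5.2.** *Let $\Omega$ be compact, let $m$ and $c$ be fixed and continuous, and let $f-m$ belong to the reproducing kernel Hilbert space $\mathcal H$ of $c$ on $\Omega$. Suppose that $G\ge1$, that global steps maximize $\operatorname{EI}_t$, and that each candidate is the best point of the DoE. Then every limit point $x^*$ of the iterates minimizes $f$ over $\Omega$. In particular, $f^\circ(x^*;d)\ge0$ for all $d\in T_\Omega^H(x^*)$.*

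**Proof.** The hypotheses make $f$ continuous on $\Omega$, so $f_t$ decreases to a finite limit. Let $R=\|f-m\|_{\mathcal H}$, and let $r_{t,x}$ be the component of $c(\cdot,x)$ orthogonal to $c(\cdot,z_1),\dots,c(\cdot,z_t)$. The GP conditioning formulas read

$$s_t(x)=\|r_{t,x}\|_{\mathcal H},\qquad f(x)-m_t(x)=\langle f-m,\,r_{t,x}\rangle_{\mathcal H}.$$

Hence $|f-m_t|\le Rs_t$. Also,

$$s_t(z_{t+1})\le\min_{i\le t}\|c(\cdot,z_{t+1})-c(\cdot,z_i)\|_{\mathcal H}\longrightarrow0,$$

because the compact set $\{c(\cdot,x):x\in\Omega\}$ contains no infinite uniformly separated sequence.

Fix $x\in\Omega$. At every global step,

$$\mathbb P(Z\ge R)\,\big(f_t-f(x)\big)\le\operatorname{EI}_t(x)\le\operatorname{EI}_t(z_{t+1})\le f_t-f_{t+1}+(R+1)\,s_t(z_{t+1}).$$

The first inequality restricts the expectation to $\{Z\ge R\}$. The last uses $(f_t-f(z_{t+1}))_+=f_t-f_{t+1}$ and $\mathbb E Z_+\le1$. The right side tends to zero and there are infinitely many global steps, so $f_t\to\min_\Omega f$.

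If $t$ is the size of the DoE at the end of iteration $k$, the acceptance rule gives $f(x_{k+1}^*)\le f_t+\rho(\sigma_k)$. By Lemma 4.1, $f(x_k^*)\to\min_\Omega f$, so $x^*$ is a minimizer. Taking $x=x^*$ in the quotient of Definition 4.2 gives the last claim. ∎

## 6 Conclusions and perspectives

The convergence theory of TREGO follows from inequalities (3) and (4), both read directly from the acceptance test. The findings are as follows.

- Statement (T) holds along unsuccessful iterations, and along every subsequence used in its original proof, with no growth or continuity assumption on the forcing function.
- Along arbitrary local iterations, the correct lower bound is $-\liminf\delta_k$. It can be negative and attained.
- The unrestricted wording is true when the global phase uses expected improvement with a fixed prior compatible with $f$.

Neither proposition of Section 5 covers the Matérn models with re-estimated hyperparameters used in the experiments of [7]. Theorem 4.1 applies to them, but whether their refined points must be stationary is not settled here.
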